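# A Necessary and Sufficient Condition for Stationary Constrained Optimality under Continuous Nonlinear First Passage Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-Markov decision processes whose objective and constraints are arbitrary continuous functions of the law of the trajectory up to a first passage time. The state space is denumerable, the action sets are finite, and the passage satisfies a uniform moment condition. We prove that randomized stationary policies solve every feasible problem in every such model if and only if every local Lagrangian of the criteria is a total reward with a transition-dependent discount factor. The discount factor may vary with the law. If this condition holds and the criteria are convex in the law, then $K$ constraints require at most $K$ randomizations. We also determine when deterministic stationary policies are optimal in all finite acyclic models. Among continuous, positively homogeneous, monetary risk measures of the total cost, only entropic value-at-risk (including the mean) has this property.

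## 1 Introduction

In constrained Markov decision problems, the objective and the constraints are nearly always expectations of additive payoffs. Applications often ask for something else. An insurer may bound a risk measure of the losses incurred before ruin, an engineer may care about the variance of a working life, and an investor may be unsure which discount rate to use. Each of these criteria is a *nonlinear* function of the law of the trajectory up to a first passage time. Stationary policies remain optimal for some such criteria and not for others.

This paper determines which continuous criteria have this property, for semi-Markov decision processes (SMDPs) with denumerable states, finite action sets and a uniform moment condition on the passage. No convexity or differentiability is assumed. The answer is that every local Lagrangian of the problem must be a first passage payoff with a variable discount factor.

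Our starting point is the work of Huang and Guo [9]. They consider an expected reward and one expected cost, accumulated up to a first passage time under a common state-action-dependent discount rate. Using Lagrange multipliers, as in Beutler and Ross [2], they obtain an optimal stationary policy that randomizes in at most one state. Feinberg and Shwartz [6] prove the bound of $K$ randomizations for $K$ discounted constraints, and they show in [5] that stationarity can fail when the discount factors differ.

For general criteria, Feinberg [4] and Hill and Pestien [8] give sufficient conditions for Markov policies to be adequate. Necessary conditions are known for the expectation of a single payoff: Pestien and Wang [15] treat finite horizons, and Kozachinskiy [11] shows that a continuous payoff with stationary optimal policies in all finite models is multi-discounted. For risk measures, Kupper and Schachermayer [12] and Marthe, Garivier and Vernade [14] show that time consistency, or solvability by dynamic programming, essentially forces exponential utility. These requirements are stronger than the existence of a memoryless optimal policy. Indeed, entropic value-at-risk [1] is not time consistent, yet it admits optimal Markov policies by Hau, Petrik and Ghavamzadeh [7]. To our knowledge, no necessary and sufficient condition has been given for nonlinear criteria, with or without constraints.

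The proof passes through a *merging property*: the decisions taken after different histories at one state can be replaced by a single decision without loss. To derive our condition from it, we apply locally the two-history argument that is familiar for expectations [11]. This is in the spirit of Machina's local utility functions [13]. The converse uses a variational argument modelled on the mean value inequality of Clarke and Ledyaev [3]. Models with cycles are then treated by many small merges, which resemble the conservative policy updates of [10]. A small reserve of probability mass absorbs the errors of these steps, so that continuity of the criteria is enough.

Section 2 describes the model and states the results. Section 3 contains the lemmas, and Sect. 4 completes the proofs.

## 2 The Control Model

Fix a nonempty closed set $C\subset\mathbb R^d$ of *marks*. A model consists of the objects

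$$\{E,\ B,\ (A(i),\,i\in B^c),\ Q(dc,j\mid i,a),\ \mu\}. \tag{1}$$

Here $E$ is a denumerable state space, $B\subset E$ is the target set, each $A(i)$ is a finite nonempty action set, and $\mu$ is an initial distribution on $B^c$. When action $a$ is chosen in state $i$, the kernel $Q$ gives the joint law of the mark of the transition and the next state. In an SMDP, the mark lists the sojourn time and the reward, cost and discount rates in force during it.

Let $J_n$ and $A_n$ be the state and the action at epoch $n$, and let $c_{n+1}$ be the mark of the following transition. A *policy* $\pi=\{\pi_n\}$ chooses $A_n$ at random, given all earlier states, actions and marks and the current state. A *stationary policy* uses a fixed, possibly randomized, rule $\varphi(a\mid i)$. Its *number of randomizations* is $\sum_i(|\operatorname{supp}\varphi(\cdot\mid i)|-1)$, and it is *deterministic* if this number is zero.

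Let $\Omega=\bigcup_{n\ge1}C^n$ be the space of nonempty words. For $w=c_1\cdots c_n$, put $|w|=n$ and $\|w\|=n+\sum_k|c_k|$. Define

$$N:=\inf\{n\ge 0: J_n\in B\},\qquad W:=c_1\cdots c_N,$$

and let $P^\pi$ be the law of $W$ under $\pi$. A number $p\ge1$ is fixed throughout.

**Definition 2.1.** A model is *regular* if, for some $z>1$,

$$\sup_\pi \mathbb E^\pi\big[z^N+\|W\|^{2p}\big]<\infty. \tag{2}$$

It is *elementary* if it has finitely many states, uses finitely many marks, and has no cycle of possible transitions in $B^c$.

*Remark 2.1.* Elementary models are regular. More generally, suppose that there are a function $v\ge1$ with $\sum_i v(i)\mu(i)<\infty$ and constants $\beta<1$ and $M$ such that

$$\sum_{j\in B^c}v(j)Q(C,j\mid i,a)\le\beta v(i),\qquad \int|c|^{2p}Q(dc,E\mid i,a)\le Mv(i).$$

The first inequality is the undiscounted drift condition of [9]. It gives $\mathbb E^\pi[v(J_n);N>n]\le\beta^n\sum_i v(i)\mu(i)$, and (2) follows by Minkowski's inequality.

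A *criterion* is a map $\Psi=(\Psi_0,\dots,\Psi_K)$ from laws on $\Omega$ to $\mathbb R^{K+1}$, where $K\ge0$. Given constants $\gamma_1,\dots,\gamma_K$, the constrained problem is

$$\text{maximize }\Psi_0(P^\pi)\quad\text{subject to}\quad\Psi_k(P^\pi)\ge\gamma_k,\quad k=1,\dots,K. \tag{3}$$

Costs enter with a minus sign, and vectors are compared componentwise. For a finite set $S\subset\Omega$, let $\Delta(S)$ be the simplex of laws on $S$, with the Euclidean norm $|\cdot|$. We write $\langle f,P\rangle=\int f\,dP$.

**Assumption 2.1.** *$\Psi$ is defined on all finitely supported laws and is continuous on each $\Delta(S)$.*

**Assumption 2.2.** *$\Psi$ is defined and continuous on the set $\mathcal P_p$ of laws with $\int\|w\|^pP(dw)<\infty$. Convergence in $\mathcal P_p$ means weak convergence together with convergence of this moment.*

Assumption 2.2 implies Assumption 2.1.

**Definition 2.2.** Stationary policies *suffice* in a model if for every policy $\pi$ there is a stationary $\varphi$ with $\Psi(P^\varphi)\ge\Psi(P^\pi)$.

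This property is necessary for every feasible problem (3) to have a stationary solution, as one sees by taking $\gamma_k=\Psi_k(P^\pi)$.

**Definition 2.3.** A function $f$ on $\Omega$ is a *first passage payoff with discount* $\lambda:C\to[0,\infty)$ if there is a function $r:C\to\mathbb R$ such that

$$f(cw)=r(c)+\lambda(c)f(w),\qquad c\in C,\ w\in\Omega. \tag{4}$$

Put $\Lambda(c_1\cdots c_k)=\lambda(c_1)\cdots\lambda(c_k)$, with the value $1$ at the empty word. Then (4) says that

$$f(c_1\cdots c_n)=\sum_{k=1}^{n-1}\Lambda(c_1\cdots c_{k-1})\,r(c_k)+\Lambda(c_1\cdots c_{n-1})\,f(c_n).$$

The payoffs with a given discount form a vector space that contains the constants.

*Remark 2.2.* Suppose that a mark records a sojourn time $t$, a discount rate $\alpha$ and a reward rate $\bar r$. The expected first passage reward of [9] is then $\langle f,P^\pi\rangle$, with $\lambda(c)=e^{-\alpha t}$ and $r(c)=f(c)=\bar r\int_0^te^{-\alpha s}ds$. Definition 2.3 also allows terminal rewards and factors $\lambda>1$. The latter occur for exponential utility.

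For a finite set $D\subset C$, let $S_n=S_n(D)$ be the set of nonempty words over $D$ of length at most $n$. A law in $\Delta(S_{n+1})$ is *positive* if it charges every word of $S_{n+1}$.

**Definition 2.4.** Let $P\in\Delta(S_{n+1})$ be positive. A function $f:S_{n+1}\to\mathbb R$ is a *Lagrangian* of $\Psi$ at $P$ if, for every $\eta>0$ and all $P'\in\Delta(S_{n+1})$ close enough to $P$,

$$\Psi(P')\ge\Psi(P)\quad\Longrightarrow\quad\langle f,P'-P\rangle\ge-\eta|P'-P|.$$

Thus a Lagrangian is an inward Fréchet normal to the set of laws that are at least as good as $P$. If $\Psi$ is differentiable at $P$, every nonnegative combination of the gradients of the $\Psi_k$ is a Lagrangian. These gradients are functions on $S_{n+1}$, defined up to additive constants.

We can now state the main result.

**Theorem 2.1.** *Under Assumption 2.1, the following are equivalent.*

*(a) Stationary policies suffice in every elementary model.*

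*(b) For every finite $D\subset C$ and every $n\ge1$, each Lagrangian at each positive law in $\Delta(S_{n+1})$ agrees on $S_n$ with a first passage payoff.*

*Under Assumption 2.2, they are also equivalent to the following.*

*(c) In every regular model, stationary policies suffice and every feasible problem (3) has a stationary optimal policy.*

*If Assumption 2.2 and (b) hold and every $\Psi_k$ is convex in the law, then the stationary policies in (c) can be chosen with at most $K$ randomizations.*

**Corollary 2.1.** *Let Assumption 2.1 hold, and let $\Psi$ be differentiable at each positive law of each $\Delta(S_{n+1})$. Then (a) holds if and only if, at each such law, the gradients of $\Psi_0,\dots,\Psi_K$ agree on $S_n$ with first passage payoffs having a common discount.*

*Proof.* See Sect. 4 for both statements. □

*Remark 2.3.* (a) For $K=1$, the last assertion of Theorem 2.1 gives a policy of the form found in [9]. It randomizes between two actions in at most one state.

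(b) The discount may depend on the law. Let the marks be pairs $(t,\bar r)\in[0,\infty)\times[0,1]$, and let $f_\alpha$ be the reward up to first passage discounted at the constant rate $\alpha$. A decision maker who is unsure of the rate may use

$$\Psi(P)=\min_{\alpha_1\le\alpha\le\alpha_2}\{\langle f_\alpha,P\rangle+h(\alpha)\},$$

where $\alpha_1>0$ and $h$ is continuous and strictly convex. Assumption 2.2 holds. Since $f_\alpha$ is convex in $\alpha$, the minimizer $\alpha(P)$ is unique, and $\Psi$ has gradient $f_{\alpha(P)}$. Hence a stationary optimal policy exists in every regular model, although a continuum of discount rates is involved.

(c) Let the marks be real costs with total $x$. The gradient of the variance is $(x-m)^2$, where $m$ is the mean, and it violates (4). The gradients of the mean and of an exponential moment $\mathbb Ee^{\theta x}$, $\theta\ne0$, satisfy (4), but with different discounts. So stationary policies suffice for each of these two criteria alone in elementary models, but not for one constrained by the other.

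Without constraints, it is natural to ask for deterministic policies. The local condition then becomes a global representation.

**Theorem 2.2.** *Let $K=0$ and let Assumption 2.1 hold. Every elementary model has a deterministic stationary optimal policy if and only if, for every finite $S\subset\Omega$ and every $\gamma\in\mathbb R$, the set $\{P\in\Delta(S):\Psi(P)>\gamma\}$ is a union of sets $\{P\in\Delta(S):\langle f,P\rangle>t\}$, with $f$ a first passage payoff and $t\in\mathbb R$.*

Finally, let $C=\mathbb R$, and suppose that a risk measure $\rho$ of the total cost $c_1+\dots+c_N$ is to be minimized. Here $\rho(X)$ is a real function of the law of a finitely valued random variable $X$. We call $\rho$ *monetary* if it is nondecreasing, $\rho(0)=0$, and $\rho(X+m)=\rho(X)+m$ for $m\in\mathbb R$. We call it *continuous* if it is continuous in the probabilities on each finite set of values. Put

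$$\mathcal E_\theta(X)=\theta^{-1}\log\mathbb Ee^{\theta X}.$$

At $\theta=-\infty,0,+\infty$, this extends continuously as $\min X$, $\mathbb EX$ and $\max X$.

**Theorem 2.3.** *Let $\rho$ be monetary and continuous. Every elementary model has a deterministic stationary policy that minimizes $\rho$ over all policies if and only if*

$$\rho(X)=\inf_{\theta\in[-\infty,\infty]}\{\mathcal E_\theta(X)+\omega(\theta)\} \tag{5}$$

*for some $\omega:[-\infty,\infty]\to[0,\infty]$. If $\rho$ is also positively homogeneous, this happens if and only if $\rho$ is an entropic value-at-risk, that is, for some $\ell\in[0,\infty)$,*

$$\rho(X)=\inf_{\theta>0}\theta^{-1}\big(\log\mathbb Ee^{\theta X}+\ell\big). \tag{6}$$

*Proof.* See Sect. 4 for both theorems. □

*Remark 2.4.* The model of [9] allows compact action sets and, with discounting, targets that may never be reached. These cases are not treated here. Also, our necessity statements range over all elementary models of the form (1). In these models, the rates recorded in a mark may depend on the outcome of the transition.

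## 3 Technical Preliminaries

Let $\nu$ be a finite measure on $\Omega$ together with the empty word, and let $L$ be a measure on $\Omega$. We write $\nu L$ for the image of $\nu\otimes L$ under concatenation, and $cL$ when $\nu$ is the point mass at $c$.

**Definition 3.1.** $\Psi$ has the *merging property* if, whenever a law is written as

$$P=R+\sum_{a=1}^m\nu_aL_a \tag{7}$$

with nonnegative measures $R,\nu_a$ and laws $L_a$, there is a probability vector $b$ such that

$$\Psi\Big(R+\nu\sum_ab_aL_a\Big)\ge\Psi(P),\qquad\text{where }\nu:=\sum_a\nu_a. \tag{8}$$

Unless stated otherwise, all these measures are finitely supported.

**Lemma 3.1.** *Statement (a) of Theorem 2.1 is equivalent to the merging property.*

*Proof.* Given (7), construct an elementary model with only one state $s$ at which there is a choice. With probability $R(w)$, the process starts on a separate chain of states that emits $w$ and ends in $B$. With probability $\nu(u)$, it starts on a separate chain that emits $u$ and ends in $s$; if $u$ is empty, it starts in $s$. Action $a$ at $s$ draws a word from $L_a$ and emits it along a separate chain that ends in $B$.

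The policy that chooses $a$ with probability $\nu_a(u)/\nu(u)$ after observing $u$ has law $P$. The stationary policies have exactly the laws on the left of (8). Hence (a) implies the merging property.

Conversely, order the states of $B^c$ in an elementary model so that all transitions go forward. Suppose that a policy already uses stationary rules at all states after $i$. Its law has the form (7), where:

- $R$ is the law of $W$ on the event that $i$ is not visited;
- $\nu_a$ is the law of the marks preceding the visit to $i$, on the event that $a$ is chosen there;
- $L_a$ is the law of the remaining word after this choice.

By (8), the decision at $i$ can be made stationary without loss. Proceed from the last state to the first. □

The next lemma involves only one simplex.

**Lemma 3.2.** *Let $H:\Delta(S_{n+1})\to\mathbb R^{K+1}$ have the merging property for those decompositions in which all laws in (7) and (8) belong to $\Delta(S_{n+1})$. Let $P$ be positive.*

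*(a) If a Lagrangian $f$ of $H$ at $P$ is not constant on $S_n$, then it satisfies (4) for all $c\in D$ and $w\in S_n$, with some $r$ and some $\lambda\ge0$.*

*(b) If $H$ is differentiable at $P$, then its gradients $f_0,\dots,f_K$ agree on $S_n$ with first passage payoffs having a common discount.*

*Proof.* (a) Fix $c\in D$. Suppose that there are laws $L,L'$ on $S_n$ with

$$\langle f,L-L'\rangle>0>\langle f,cL-cL'\rangle.$$

For small $\delta>0$, positivity of $P$ gives $P=R+\delta L+\delta\,cL'$ with $R\ge0$. Merging the empty prefix with the prefix $c$ yields $b\in[0,1]$ and a law $P'$ such that $H(P')\ge H(P)$ and

$$P'-P=-\delta(1-b)(L-L')+\delta b\,(cL-cL').$$

Then $|P'-P|\le2\delta$ and $\langle f,P'-P\rangle\le-\eta_0\delta$, with $\eta_0>0$ independent of $b$ and $\delta$. As $\delta\downarrow0$, this contradicts Definition 2.4.

Consequently, on the space of signed measures $\sigma$ on $S_n$ of total mass zero, the linear forms $\langle f,\sigma\rangle$ and $\langle f,c\sigma\rangle$ never have strictly opposite signs. The first form is nonzero, so the second equals $\lambda(c)$ times the first for some $\lambda(c)\ge0$. Thus $f(cw)-\lambda(c)f(w)$ is constant on $S_n$.

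(b) There is nothing to prove if all the gradients are constant on $S_n$. Otherwise, take a nonconstant $f_l$ and its discount $\lambda$ from part (a). If $f_k$ is an affine function of $f_l$ on $S_n$, it agrees there with a payoff with discount $\lambda$. If not, then $1,f_k,f_l$ are linearly independent on $S_n$. Apply (a) to the Lagrangians $f_k$, $f_l$ and $f_k+f_l$. Comparing coefficients in (4) shows that the three discounts coincide on $D$. □

**Lemma 3.3.** *Under Assumption 2.1, statement (b) of Theorem 2.1 implies the merging property. For differentiable $\Psi$, so does the gradient condition of Corollary 2.1.*

*Proof.* Consider (7). Choose $D$ and $n$ so that $R$, all $L_a$ and all $\nu L_a$ are carried by $S_n$. We may replace $R$ by $(1-\kappa)R+\kappa U$ and $\nu_a$ by $(1-\kappa)\nu_a$, where $U$ is uniform on $S_{n+1}$. Indeed, the original assertion follows as $\kappa\downarrow0$, by continuity and by compactness of the set of vectors $b$. So assume that $R$ charges every word of $S_{n+1}$.

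We must show that the two compact sets

$$\mathcal A=\{X\in\Delta(S_{n+1}):\Psi(X)\ge\Psi(P)\},\qquad \Gamma=\Big\{R+\nu\sum_ab_aL_a: b\text{ a probability vector}\Big\}$$

intersect.

First, let $f$ agree on $S_n$ with a first passage payoff. For a fixed prefix $u$, the value $f(uw)$ is an affine function of $f(w)$ with slope $\Lambda(u)\ge0$. Choose $a^*$ to maximize $\langle f,L_a\rangle$, and put $G^*=R+\nu L_{a^*}\in\Gamma$. Then

$$\langle f,G^*\rangle\ge\langle f,P\rangle\quad\text{and}\quad\langle f,G^*\rangle\ge\langle f,G\rangle\ \text{ for all }G\in\Gamma. \tag{9}$$

Now fix $\eta>0$ and minimize

$$|X-Y|^2+\eta t,\qquad\text{where }Y=tP+(1-t)G, \tag{10}$$

over $(X,t,G)\in\mathcal A\times[0,1]\times\Gamma$. The choice $X=P$, $t=1$ shows that the minimum is at most $\eta$. At a minimizer we have $Y\ge R$ and $|X-Y|\le\sqrt\eta$, so $X$ is positive when $\eta$ is small.

Put $f=X-Y$, regarded as a function on $S_{n+1}$. Since $X$ is a point of $\mathcal A$ nearest to $Y$,

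$$\langle f,X'-X\rangle\ge-\tfrac12|X'-X|^2\qquad\text{for all }X'\in\mathcal A.$$

Every $X'$ with $\Psi(X')\ge\Psi(X)$ belongs to $\mathcal A$, so $f$ is a Lagrangian at $X$. By hypothesis, (9) applies, and hence $\langle f,G^*-Y\rangle\ge0$.

For $s\in[0,1]$, the point $(1-s)Y+sG^*$ is admissible in (10), with $(1-s)t$ in place of $t$. Along this path, the right derivative of (10) at $s=0$ is

$$-2\langle f,G^*-Y\rangle-\eta t\le-\eta t.$$

Minimality forces $t=0$. Thus $\operatorname{dist}(\mathcal A,\Gamma)\le\sqrt\eta$, and letting $\eta\downarrow0$ proves the first assertion.

For the second assertion, let $X$ range over all of $\Delta(S_{n+1})$, and add to (10) the term $\sum_k d_k(X)^2$, where $d_k(X)=(\Psi_k(P)-\Psi_k(X))^+$. The minimum is still at most $\eta$, so the minimizing $X$ is again positive. Its first-order condition reads

$$X-Y=\sum_kd_k(X)\nabla\Psi_k(X)+\text{constant}.$$

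Hence (9) applies to $f=X-Y$, and $t=0$ as before. We obtain $G\in\Gamma$ with $|X-G|\le\sqrt\eta$ and $\Psi_k(X)\ge\Psi_k(P)-\sqrt\eta$ for all $k$. A limit point as $\eta\downarrow0$ belongs to $\mathcal A\cap\Gamma$. □

**Lemma 3.4.** *Under Assumption 2.2, the merging property extends to all finite measures $R,\nu_a$ and laws $L_a$ with finite $p$th moments.*

*Proof.* Approximate each measure by finitely supported measures of the same mass, weakly and in $p$th moment. Concatenation is continuous and $\|uw\|=\|u\|+\|w\|$. So, along a subsequence on which the vectors $b$ converge, the laws in (7) and (8) converge in $\mathcal P_p$. Pass to the limit in (8). □

We now turn to models with cycles. Consider a regular model with $B^c$ finite. There are $\varepsilon\in(0,1)$, a number $\zeta>1$ with $\zeta^2<z$, and a finite set $\mathcal N$ of stationary policies with the following property: for every stationary $\varphi$, some $\hat\varphi\in\mathcal N$ satisfies

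$$\varphi(a\mid i)+\varepsilon\le\zeta\,\hat\varphi(a\mid i)\qquad\text{for all }i,a. \tag{11}$$

To see this, take a finite $\varepsilon$-net of the stationary policies in the maximum norm, add $2\varepsilon$ to each entry, and normalize. Then (11) holds with $\zeta=1+2\varepsilon\max_i|A(i)|$, and $\zeta^2<z$ for small $\varepsilon$.

Let $\Pi_n$ be the set of policies that use one stationary rule at all epochs $n,n+1,\dots$. We shall often use the fact that convergence in total variation, with bounded $2p$th moments, implies convergence in $\mathcal P_p$.

**Lemma 3.5.** *Let Assumption 2.2 and the merging property hold. In a regular model with $B^c$ finite, for every $\pi\in\Pi_{n+1}$ there is $\pi'\in\Pi_n$ with $\Psi(P^{\pi'})\ge\Psi(P^\pi)$.*

*Proof. Step 1: a family of policies.* Let $\varphi$ be the rule that $\pi$ uses after epoch $n$. Let $\mathbb Y$ be the compact convex set of pairs $y=(t,\chi)$ with $t\in[0,1]$, $\chi\ge0$, and $\sum_a\chi(a\mid i)=1-t$ for all $i$. The policy $y$ follows $\pi$ before epoch $n$, uses $t\pi_n+\chi$ at epoch $n$, and uses $\varphi_y=t\varphi+\chi$ afterwards. Write $P_y$ for its law. The point $(1,0)$ gives $\pi$, and every point with $t=0$ gives a policy in $\Pi_n$.

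Fix $y$, and define

$$\nu_{i,a}=\sum_{k\ge n}\mathbb P^y(c_1\cdots c_k\in\cdot\,,\ N>k,\ J_k=i,\ A_k=a),\qquad\nu_i=\sum_a\nu_{i,a}.$$

Let $L_{i,a}$ be the law of the word produced from state $i$ by taking action $a$ and then following $\varphi_y$. We ignore states with $\nu_i=0$. For the other states, these measures are finite and have finite $p$th moments by (2).

For a stationary rule $\psi$, put $y_s=(1-s)y+s(0,\psi)$ and

$$V(y,\psi)=\sum_i\Big(\nu_i\sum_a\psi(a\mid i)L_{i,a}-\sum_a\nu_{i,a}L_{i,a}\Big).$$

*Step 2: a dominating measure.* Let $\pi[\hat\varphi]$ follow $\pi$ before epoch $n$ and $\hat\varphi$ from then on. Define

$$R^*=\varepsilon^{-3}\sum_{\hat\varphi\in\mathcal N}\mathbb E^{\pi[\hat\varphi]}\big[N^2\zeta^N;\ W\in\cdot\,\big].$$

By (2) and the Cauchy–Schwarz inequality, $R^*$ has finite mass $m^*$ and a finite $p$th moment. We claim that, for all $y$, all $\psi$ and all $0<\delta\le\varepsilon$,

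$$\sum_{i,a}\nu_{i,a}L_{i,a}\le R^*,\qquad -\delta^2R^*\le P_{y_\delta}-P_y-\delta V(y,\psi)\le\delta^2R^*. \tag{12}$$

Choose $\hat\varphi$ for $\varphi_y$ as in (11). With respect to $\pi[\hat\varphi]$, the law under $y_s$ of the history up to $N$ has density

$$Z(s)=\prod_{k=n}^{N-1}\frac{(1-s)q_k+s\psi(A_k\mid J_k)}{\hat\varphi(A_k\mid J_k)},$$

where $q_k$ is the probability that $y$ gives to $A_k$ after the observed history.

For $0\le s\le\varepsilon$, the factor with $k=n$ is at most $\zeta/\varepsilon$, and the other factors are at most $\zeta$. Each factor is affine in $s$, with slope at most $\zeta/\varepsilon$ in absolute value. Therefore

$$Z(s)\le\varepsilon^{-1}\zeta^N,\qquad|Z''(s)|\le\varepsilon^{-3}N^2\zeta^N.$$

Since $\sum_{i,a}\nu_{i,a}L_{i,a}=\mathbb E^y[(N-n)^+;W\in\cdot\,]$, the first bound in (12) follows.

The $k$th term of $Z'(0)$ is the change of density caused by using $\psi$ at epoch $k$ only. After every epoch $k\ge n$, the policy $y$ continues with the same rule $\varphi_y$. Hence $\mathbb E^{\pi[\hat\varphi]}[Z'(0);W\in\cdot\,]=V(y,\psi)$, and Taylor's formula gives the second bound.

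The densities also show, by Scheffé's lemma, that $y\mapsto P_y$ is continuous in $\mathcal P_p$.

*Step 3: repeated merging.* Take $\delta\le\varepsilon$ so small that $\tau:=1-2\sqrt\delta\,m^*>0$, and put $k^*=\lfloor\delta^{-3/2}\rfloor$. For $0\le k\le k^*$, we construct points $y^k\in\mathbb Y$ and laws

$$X_k=\tau P_{y^k}+2\sqrt\delta\,R^*+e_k,\qquad -k\delta^2R^*\le e_k\le k\delta^2R^*, \tag{13}$$

such that $\Psi(X_k)$ is nondecreasing in $k$. Start with $y^0=(1,0)$ and $e_0=0$.

Suppose that (13) holds for some $k<k^*$. Then $X_k\ge\sqrt\delta\,R^*$. Taking $\nu_{i,a}$ and $L_{i,a}$ at $y^k$, we get from (12) that

$$X_k\ge\sum_i\Big(\sum_a\tau\delta\,\nu_{i,a}L_{i,a}\Big).$$

Apply Lemma 3.4 to the terms in parentheses, one state at a time. This produces a stationary rule $\psi$ such that

$$X_{k+1}:=X_k+\tau\delta V(y^k,\psi)$$

is a law and $\Psi(X_{k+1})\ge\Psi(X_k)$. Put $y^{k+1}=(1-\delta)y^k+\delta(0,\psi)$. The second bound in (12) gives (13) for $k+1$.

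The first coordinate of $y^{k^*}$ is $(1-\delta)^{k^*}$, which tends to zero with $\delta$. Let $\delta\downarrow0$ along a sequence on which $y^{k^*}$ converges, say to $y^*$. Then $y^*$ is a policy in $\Pi_n$. By (13), $X_0\to P^\pi$ and $X_{k^*}\to P_{y^*}$ in $\mathcal P_p$. Hence $\Psi(P_{y^*})\ge\Psi(P^\pi)$. □

The next lemma bounds the number of randomizations. Its last step is the usual counting argument for occupation measures; compare [6].

**Lemma 3.6.** *In the setting of Lemma 3.5, suppose that every $\Psi_k$ is convex. For every stationary $\varphi$ there is a stationary $\psi$ with at most $K$ randomizations and $\Psi(P^\psi)\ge\Psi(P^\varphi)$.*

*Proof. Step 1: a finite alphabet.* Treat $B$ as one state. Let $D$ now denote the finite set of transitions $e=(i,a,j)$ that have positive probability under some policy. Let $q_e$ be the conditional law of the mark given $e$. For a nonzero measure $m$ on the nonempty words over $D$, with mass $\bar m$ and $\sum_w|w|^pm(w)<\infty$, put

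$$Tm=\sum m(e_1\cdots e_l)\,q_{e_1}\cdots q_{e_l},\qquad H(m)=\bar m\,\Psi(Tm/\bar m).$$

Each $H_k$ is convex and is continuous under dominated convergence to a nonzero limit. By Lemma 3.4, $H$ has the merging property, for measures of any fixed mass. If $m^\psi$ is the law of the word of transitions under a stationary $\psi$, then $H(m^\psi)=\Psi(P^\psi)$.

Let $U(u)$ be the supremum, over stationary policies, of the probability that the word of transitions begins with $u$. By (11) and (2), $\sum_u(1+|u|)^pU(u)<\infty$. Define

$$R'(w)=\sum_{uv=w}U(u)\,(2|D|)^{-|v|},$$

where $u$ or $v$ may be empty. This measure has a finite $p$th moment, charges every nonempty word, and dominates every $m^\psi$.

*Step 2: linearization.* Fix $\kappa>0$. Let the numbers $\xi(w)$ be independent and uniform on $[1,2]$, and put $X=m^\varphi+\kappa\xi R'$. A convex function of one variable has at most countably many points of nondifferentiability. By Fubini's theorem, we can therefore fix $\xi$ so that every partial derivative $f_k(w)$ of every $H_k$ exists at $X$. By convexity, $H_k$ is then differentiable at $X$ in each finite set of coordinates [16, Theorem 25.2], and

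$$H_k(X+\sigma)\ge H_k(X)+\langle f_k,\sigma\rangle$$

for finitely supported $\sigma$ with $X+\sigma\ge0$.

Take for $\sigma$ the restrictions of $\frac\kappa2\operatorname{sign}(f_k)R'$ to finite sets. The function $H_k$ is bounded on the set $\{m:\frac\kappa2R'\le m\le X+\kappa R'\}$, which is compact under pointwise convergence. Hence $\langle|f_k|,R'\rangle<\infty$. Dominated convergence now gives

$$H_k(m^\psi+\kappa\xi R')\ge H_k(X)+\langle f_k,m^\psi-m^\varphi\rangle\qquad\text{for every stationary }\psi. \tag{14}$$

It is enough to find $\psi$ with at most $K$ randomizations such that

$$\langle f_k,m^\psi\rangle\ge\langle f_k,m^\varphi\rangle,\qquad k=0,\dots,K. \tag{15}$$

Indeed, the policies with at most $K$ randomizations form a compact set, so we can then let $\kappa\downarrow0$ in (14).

If all $f_k$ are constant, any deterministic $\psi$ satisfies (15). So suppose that $f_l(v)\ne f_l(v')$ for some $l,v,v'$. For each $n$, apply Lemma 3.2(b) to $H$, keeping fixed the coordinates of $X$ outside $S_{n+1}$ and the total mass on $S_{n+1}$. For large $n$, the common discount must be

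$$\lambda(e)=\frac{f_l(ev)-f_l(ev')}{f_l(v)-f_l(v')}.$$

Thus every $f_k$ satisfies (4) on all words, with this $\lambda$. Moreover,

$$\Lambda(u)\,|f_l(v)-f_l(v')|\le|f_l(uv)|+|f_l(uv')|,$$

so $\langle|f_l|,R'\rangle<\infty$ implies $\sum_uU(u)\Lambda(u)<\infty$.

*Step 3: counting.* By the last bound, the occupation measure

$$x^\psi(i,a)=\mathbb E^\psi\sum_{n<N}\Lambda(e_1\cdots e_n)\mathbf 1\{J_n=i,A_n=a\}$$

is bounded and continuous as a function of the stationary policy $\psi$. It satisfies

$$\sum_ax(j,a)=\mu(j)+\sum_{i,a}x(i,a)\,\lambda(i,a,j)\,Q(C,j\mid i,a),\qquad j\in B^c. \tag{16}$$

By (4), $\langle f_k,m^\psi\rangle=\sum_{i,a}x^\psi(i,a)h_k(i,a)$, with coefficients $h_k$ that do not depend on $\psi$.

Among the policies satisfying (15), choose one for which the support $F$ of $x=x^\psi$ has the fewest elements. Let $I$ be the set of states that occur in $F$, and suppose that $|F|>|I|+K$. On vectors supported by $F$, the equations (16) with $j\notin I$ are trivial. So there is $g\ne0$, supported by $F$, that solves the homogeneous form of (16) and satisfies $\sum gh_k=0$ for $k=1,\dots,K$. Choose its sign so that $\sum gh_0\ge0$.

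As long as $t\ge0$ and $x+tg>0$ on $F$, let $\psi_t$ be proportional to $x+tg$ on $I$ and equal to $\psi$ elsewhere. Let $M_t$ be the discounted transition matrix of $\psi_t$ on $I$. Every state of $I$ is reached from $\mu$ with positive weight, and $\sum_n\mu M_t^n$ is finite. Hence $\sum_nM_t^n$ is finite, and uniqueness in (16) gives $x^{\psi_t}=x+tg$.

Occupation measures are bounded, so these $t$ form a bounded interval. A limit point of $\psi_t$ at its right endpoint satisfies (15), and its occupation measure has smaller support. This is a contradiction, so $|F|\le|I|+K$. Finally, make $\psi$ deterministic outside $I$, which does not change $x^\psi$. □

Our last lemma concerns quasiconvex criteria, that is, those with convex sublevel sets.

**Lemma 3.7.** *Let $K=0$. Suppose that $\Psi$ is quasiconvex and satisfies Assumption 2.1 and statement (b) of Theorem 2.1. Let $P_0\in\Delta=\Delta(S_{n+1})$ and $\min_\Delta\Psi\le\gamma<\Psi(P_0)$. Then there are $t\in\mathbb R$ and a function $f$ on $S_{n+1}$, agreeing on $S_n$ with a first passage payoff, such that*

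$$\langle f,P\rangle\le t<\langle f,P_0\rangle\qquad\text{for all }P\in\Delta\text{ with }\Psi(P)\le\gamma.$$

*Moreover, $f(w)=f(w')$ whenever $\Psi$ is unaffected by transfers of mass between $w$ and $w'$.*

*Proof.* We work in the affine hull of $\Delta$. Choose $\gamma'\in(\gamma,\Psi(P_0))$ so that $\{\Psi=\gamma'\}$ has empty interior; at most countably many values are excluded. The set $\mathcal Z=\{P\in\Delta:\Psi(P)\le\gamma'\}$ is compact and convex, with nonempty interior. The convex set $\{\Psi<\gamma'\}$ is dense in $\mathcal Z$, so it contains the interior of $\mathcal Z$.

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those points where the supporting hyperplane is unique [16, Theorem 18.8]. So there is such a point $X$, with half-space $\{\langle f,\cdot\rangle\le t\}$, for which $\langle f,P_0\rangle>t$.

The law $X$ is positive. Otherwise, the unique supporting hyperplane would contain a facet of $\Delta$ and could not cut off $P_0$. It follows that $\Psi(X)=\gamma'$.

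By uniqueness, the tangent cone of $\mathcal Z$ at $X$ is a half-space. Hence, for each $\eta>0$, every $X'$ near $X$ with $\langle f,X'-X\rangle<-\eta|X'-X|$ is interior to $\mathcal Z$ and has $\Psi(X')<\Psi(X)$. Thus $f$ is a Lagrangian at $X$, and (b) applies.

For the last assertion, a small transfer of mass between $w$ and $w'$, in either direction, keeps $X$ in $\mathcal Z$. This forces $f(w)=f(w')$. □

## 4 Proofs of the Main Results

*Proof of Theorem 2.1.* If (a) holds, Lemmas 3.1 and 3.2(a) give (b), since constants are first passage payoffs. If (b) holds, Lemmas 3.3 and 3.1 give (a). Clearly (c) implies (a).

Now let Assumption 2.2 and (b) hold, so that $\Psi$ has the merging property. Fix a regular model and a policy $\pi$. Take finite sets $E_n\uparrow B^c$ with $\mu(E_n)\ge1/2$. Let $\mathcal M_n$ be the model whose target is $E\setminus E_n$ and whose initial law is $\mu$ conditioned on $E_n$. Its word is a prefix of the original word, so (2) holds for $\mathcal M_n$ with a bound independent of $n$.

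In $\mathcal M_n$, follow $\pi$ before epoch $n$ and any stationary rule afterwards, and let $P_n$ be the resulting law. Under $\pi$, the probability that $N\le n$ and $J_0,\dots,J_{N-1}\in E_n$ tends to one. Hence $P_n\to P^\pi$ in total variation, and so in $\mathcal P_p$.

Applying Lemma 3.5 $n$ times gives a stationary $\varphi_n$ whose law $P_n'$ in $\mathcal M_n$ satisfies

$$\Psi(P'_n)\ge\Psi(P_n). \tag{17}$$

If the $\Psi_k$ are convex, Lemma 3.6 allows us to take $\varphi_n$ with at most $K$ randomizations. Extend $\varphi_n$ deterministically outside $E_n$.

The stationary policies form a compact metrizable space under pointwise convergence, and those with at most $K$ randomizations form a closed subset. Pass to a subsequence with $\varphi_n\to\varphi$. For every finite state-action sequence ending in $B$, its probability in $\mathcal M_n$ under $\varphi_n$ converges to its probability under $\varphi$. The limiting probabilities sum to one by (2). Given such a sequence, the law of the marks does not depend on the stationary policy. Scheffé's lemma therefore gives $P'_n\to P^\varphi$ in total variation, and so in $\mathcal P_p$. By (17),

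$$\Psi(P^\varphi)\ge\Psi(P^\pi).$$

The same convergence argument shows that $\varphi\mapsto\Psi(P^\varphi)$ is continuous. If (3) is feasible, the feasible stationary policies thus form a nonempty compact set. A maximizer of $\Psi_0$ on this set is optimal among all feasible policies. In the convex case, the same reasoning applies to the policies with at most $K$ randomizations. □

*Proof of Corollary 2.1.* Necessity follows from Lemmas 3.1 and 3.2(b). Sufficiency follows from Lemmas 3.3 and 3.1. □

*Proof of Theorem 2.2.* In an elementary model, backward induction shows that the expectation of any first passage payoff is maximized by a deterministic stationary policy.

Assume the stated representation. Let $S$ be the set of possible words of the model, and let $\gamma$ be the best value of a deterministic stationary policy. If $\Psi(P^\pi)>\gamma$, then $P^\pi$ lies in a set $\{\langle f,\cdot\rangle>t\}\subset\{\Psi>\gamma\}$. The law of a deterministic stationary maximizer of $f$ lies in the same set, which contradicts the choice of $\gamma$.

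Conversely, suppose that deterministic stationary optimal policies always exist. Then statement (a) of Theorem 2.1 holds, and hence so does (b). A model with one choice between two laws shows that no mixture of them is better than both, so $\Psi$ is quasiconvex. Let $S\subset S_n$ and let $P_0\in\Delta(S)$ satisfy $\Psi(P_0)>\gamma$. If $\Psi>\gamma$ on all of $\Delta(S)$, use a constant $f$. Otherwise, Lemma 3.7 gives a set of the required form that contains $P_0$ and lies in $\{\Psi>\gamma\}$. □

*Proof of Theorem 2.3.* Write $x$ for the sum of the marks of a word. The functions $-x$ and $-e^{\theta x}/\theta$, for real $\theta\ne0$, are first passage payoffs. So each $\mathcal E_\theta$ with $\theta$ real is minimized by one of the finitely many deterministic stationary policies. By taking limits, the same holds for $\theta=\pm\infty$. Interchanging the infima over $\theta$ and over policies shows that (5) is sufficient.

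For necessity, put $\Psi=-\rho$, evaluated at the law of the total cost. As in the preceding proof, $\Psi$ satisfies the hypotheses of Lemma 3.7. Define

$$\omega(\theta)=\sup_Y\{\rho(Y)-\mathcal E_\theta(Y)\}\in[0,\infty].$$

Then $\rho$ is at most the right side of (5). Both sides are monotone and commute with adding constants, so it is enough to prove the reverse inequality when $X$ has dyadic rational values. Take a dyadic $m>\rho(X)$, and put $X_0=X-m$, so that $\rho(X_0)<0$.

Let $h=2^{-j}$ and $D=h\mathbb Z\cap[-1/h,1/h]$. For large $j$, the values of $X_0$ lie in $D$, strictly between its endpoints. Apply Lemma 3.7 with $n=2$, $\gamma=0$, and $P_0$ the law of $X_0$ on words of length one. The resulting $f$ depends only on the total cost, say $f=-u(x)$. We obtain

$$\mathbb Eu(Y)>\mathbb Eu(X_0)\qquad\text{for every }D\text{-valued }Y\text{ with }\rho(Y)\ge0. \tag{18}$$

By (4), there are $r\in\mathbb R$ and $\lambda\ge0$ such that $u(x+h)=r+\lambda u(x)$ for $x\in D$.

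Successive increments of $u$ on $D$ thus form a geometric progression with ratio $\lambda$. If $\lambda=0$ or the first increment vanishes, then $u$ is constant on $D\setminus\{-1/h\}$. This contradicts (18) with $Y=0$. So $u$ is strictly monotone, and (18) with $Y=1/h$ shows that it is increasing. Define $\theta_h$ by $e^{\theta_hh}=\lambda$. On $D$, the function $u$ is an increasing affine image of $e^{\theta_hx}/\theta_h$, or of $x$ if $\theta_h=0$. Hence (18) says that $\mathcal E_{\theta_h}(Y)>\mathcal E_{\theta_h}(X_0)$.

Let $\theta\in[-\infty,\infty]$ be a limit point of $\theta_h$ as $h\downarrow0$. Then $\mathcal E_\theta(Y)\ge\mathcal E_\theta(X)-m$ for every dyadic-valued $Y$ with $\rho(Y)\ge0$. Rounding upwards on finer and finer grids extends this to every $Y$ with $\rho(Y)\ge0$. Applying it to $Y-\rho(Y)$, for arbitrary $Y$, gives

$$\mathcal E_\theta(X)+\omega(\theta)\le m.$$

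Letting $m\downarrow\rho(X)$ proves (5).

Finally, let $\rho$ be positively homogeneous. Since $\mathcal E_\theta(tY)=t\,\mathcal E_{t\theta}(Y)$, we have $\omega(\theta)=t\,\omega(t\theta)$ for all $t>0$. Thus $\omega(\theta)=\omega(\operatorname{sign}\theta)/|\theta|$ for real $\theta\neq0$, and each of $\omega(0)$ and $\omega(\pm\infty)$ is $0$ or $\infty$.

If $\omega$ were finite somewhere on $[-\infty,0)$, then (5) would give $\rho(X)=\min X$, which is not continuous. So only $\theta\in[0,\infty]$ contributes to (5). If $\omega(0)=0$, then $\rho(X)=\mathbb EX$, which is (6) with $\ell=0$. If $\omega(0)=\omega(1)=\infty$, then $\rho(X)=\max X$, which is again not continuous. In the remaining case, (5) is (6) with $\ell=\omega(1)$, because the right side of (6) never exceeds $\max X$. Conversely, (6) is a special case of (5). □
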